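# On Masking the Most Probable of Several Normal Populations in Linear Feature Selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Bayes classification rule may assign no observations at all to one of the populations, which is then said to be masked. We ask when this can happen to the population with the largest a priori probability $\alpha_1$. For arbitrary densities it is possible whenever $\alpha_1<1/2$. For nonsingular normal populations, finite but unrestricted in number, we show that it is possible if and only if
$$\alpha_1<\frac1{2+M}=0.37655\ldots,\qquad M=\int_1^\infty e^{(1-t^2)/2}\,dt .$$
The threshold is the same in every dimension. It is unchanged if the observations are first reduced by a feature selection matrix which minimizes the probability of error. It follows from a lower bound on the probability of correct classification of this population, which is best possible for every $\alpha_1$ between the threshold and $1/2$.

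We apply the result to a conjecture of Peters, that an optimal matrix never makes two weighted densities coincide. When the means are distinct, this can happen to two most probable populations if and only if their common a priori probability is less than $1/(3+M)=0.27354\ldots$. For equally likely populations with distinct means, the conjecture holds if and only if there are at most four populations.

## 1. Introduction

Consider normal populations $\pi_1,\ldots,\pi_m$ in $\mathbb R^n$, where $\pi_i$ has a priori probability $\alpha_i>0$, mean $\mu_i$ and nonsingular covariance matrix $\Sigma_i$. For a $k\times n$ matrix $B$ of rank $k$, write $p_i(y,B)$ for the density of $N(B\mu_i,B\Sigma_iB^T)$. The Bayes rule based on $y=Bx$ has probability of error
$$g(B)=1-\int_{\mathbb R^k}\max_i\alpha_ip_i(y,B)\,dy .$$
We allow $k=n$ and $B=I$, which is classification without feature selection.

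We say that $B$ *merges* $\pi_i$ and $\pi_j$ if $\alpha_ip_i(y,B)\equiv\alpha_jp_j(y,B)$. Let $J(B)$ consist of the index $1$ and the indices of the populations merged with $\pi_1$, and put
$$R_1(B)=\{y\mid \alpha_1p_1(y,B)>\alpha_jp_j(y,B)\text{ for all }j\notin J(B)\},\qquad P_1(B)=\int_{R_1(B)}p_1(y,B)\,dy .$$
When $J(B)=\{1\}$, $P_1(B)$ is the probability that an observation from $\pi_1$ is correctly classified. We say that $B$ *masks* $\pi_1$ if $R_1(B)$ is empty.

Peters [9] computed the Gateaux differential of $g$ at matrices which merge no populations. He conjectured that a minimizer of $g$ is such a matrix whenever the original weighted densities are distinct. In [10] he characterized the points of differentiability and showed that they include the local minima; see also [6]. As we recall in Section 4, a local minimizer can merge two populations with different means only by masking them. One is therefore led to ask which populations can be masked.

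A population can always be masked by a more probable one with nearly the same density, so the question concerns the case $\alpha_1=\max_j\alpha_j$. If the covariance matrices are equal, then $B\mu_1\in R_1(B)$ and masking is impossible. For arbitrary densities one has only the elementary bound $P_1\ge 2-1/\alpha_1$, and masking is possible for every $\alpha_1<1/2$. Indeed, cut the space into many sets of equal probability under $\pi_1$, and let the other populations be the conditional distributions on these sets.

In this note we settle the question for normal densities with arbitrary nonsingular covariance matrices. Let $\phi$ be the standard normal density, let $Q(t)=\int_t^\infty\phi$, and put
$$\kappa=\frac1{2\phi(1)}=\sqrt{\frac{\pi e}2}=2.0663\ldots,\qquad M=2\kappa Q(1)=0.65567\ldots .$$
In Section 2 we prove that if $\alpha_1=\max_j\alpha_j$, then
$$P_1(B)>\frac1\kappa\Big(2+M-\frac1{\alpha_1}\Big)$$
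for all $m$, $n$, $k$ and $B$. Section 3 shows that the resulting threshold is exact, and Section 4 treats the conjecture.

We know of no earlier treatment of this threshold. The word masking is borrowed from the analogous failure of regression classifiers [7, §4.2]. Székely and Bakirov [11] found extremal probabilities for a single nonnegative Gaussian quadratic form, whereas our problem concerns coverings by any number of quadratic regions. Artstein-Avidan and Slomka [1] cover a function by sums of translates of another, and our use of an auxiliary measure is the same weak duality as theirs. The idea of our reduction to one dimension comes from stochastic localization [3], particularly the rank one decomposition of Eldan, Koehler and Zeitouni [4] and the decomposition of Gaussian measure in [8]. We give a direct variational proof of the form we need.

## 2. Bounding the Probability of Correct Classification

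**Theorem 1:** Suppose that $\alpha_1=\max_j\alpha_j$, and let $r$ be the number of elements of $J(B)$. Then
$$P_1(B)>\frac1\kappa\Big(r+1+M-\frac1{\alpha_1}\Big).$$
In particular, no $B$ masks $\pi_1$ if $\alpha_1\ge 1/(2+M)$.

By a *quadratic* we mean a real polynomial of degree at most two. Let $Y$ have density $p_1(y,B)$, and for $j\notin J(B)$ consider the quadratic
$$q_j(y)=\log\frac{\alpha_jp_j(y,B)}{\alpha_1p_1(y,B)} .\tag{1}$$
We have $Ee^{q_j(Y)}=\alpha_j/\alpha_1\le1$ and $q_j\not\equiv0$, so $Eq_j(Y)<0$ by Jensen's inequality. Moreover, the numbers $Ee^{q_j(Y)}$ add up to $1/\alpha_1-r$. Theorem 1 is therefore a consequence of the following statement.

*If $Y$ is a nonsingular normal vector in $\mathbb R^k$, if $q_1,\ldots,q_N$ are quadratics with $Eq_j(Y)<0$, and if $W=\{y\mid q_j(y)<0\text{ for all }j\}$, then*
$$\sum_{j=1}^N Ee^{q_j(Y)}+\kappa\Pr(Y\in W)>1+M. \tag{2}$$

We prove (2) by means of two lemmas. The first deals with one variable, and the second removes the dependence on $k$.

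Define an even continuous function $\omega$ by $\omega(0)=0$ and
$$\omega(y)=y^{-2}e^{(y^2-y^{-2})/2}\quad(0<|y|\le1),\qquad \omega(y)=1\quad(|y|\ge1).$$
For $s\ge0$ we have $\log\omega(e^{-s/2})=s-\sinh s$, which is concave, strictly decreasing, and zero at $s=0$. Hence $\omega$ is strictly increasing on $[0,1]$, and
$$\omega(yz)\le\omega(y)\omega(z),\qquad 0\le y,z\le1. \tag{3}$$
Let $\nu$ be the measure on $\mathbb R$ with density $\rho=\kappa\omega\phi\le\kappa\phi$. For $0<|y|<1$ this density is $\kappa y^{-2}\phi(1/y)$. Thus $\nu$ is invariant under $y\mapsto\pm1/y$, and $\nu(\mathbb R)=2M$.

**Lemma 1:** Let $q$ be a quadratic on $\mathbb R$ with $\int q\phi<0$, and let $S=\{q\ge0\}$. Then
$$\nu(S)\le M\qquad\text{and}\qquad \nu(S)\le\int e^q\phi .$$

**Proof:** The identity
$$q(y)+y^2q(-1/y)=(1+y^2)\int q\phi$$
shows that $S$ is disjoint from its image under $y\mapsto-1/y$. This gives the first inequality.

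Since $M<1$, the second needs proof only on the open set of quadratics for which $w=\int e^q\phi<1$. All of these satisfy $\int q\phi<0$. They are given by
$$q(y)=\log\frac w\sigma+\frac{y^2}2-\frac{(y-\theta)^2}{2\sigma^2},\qquad 0<w<1,\quad\theta\in\mathbb R,\quad\sigma>0,$$
so that $e^q\phi$ is $w$ times the $N(\theta,\sigma^2)$ density. Suppose that the continuous function $G(q)=\nu(S)-w$ takes a value $\eta>0$. Wherever $G\ge\eta$ we have $w\le M$ and
$$\eta\le\kappa\int_S\phi\le\kappa\int e^{q/2}\phi=\kappa\Big(\frac{2w\sigma}{1+\sigma^2}\Big)^{1/2}e^{-\theta^2/(4+4\sigma^2)} .$$
These inequalities confine $(w,\theta,\sigma)$ to a compact subset of the parameter domain. Hence $G$ has a positive maximum, say at $q$. This $q$ takes both signs.

Suppose first that $q(y)=\beta(y-a)$ is linear, and replace it by $q(y)-t(y-a)^2$ with $t>0$ small. Then $w$ decreases by $ct+o(t)$ for some $c>0$. The set $S$ loses only points with $|y-a|>|\beta|/t$, which have $\nu$-measure $o(t)$. This contradicts maximality.

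Thus $q$ has degree two and zeros $a<b$. By symmetry we may assume $|a|\le b$. Differentiating $G(q+th)$ at $t=0$ gives
$$\frac{\rho(a)h(a)+\rho(b)h(b)}{|q'(b)|}=\int he^q\phi$$
for every quadratic $h$. So the distribution on $\{a,b\}$ with masses proportional to $\rho(a)$ and $\rho(b)$ has mean $\theta$ and variance $\sigma^2$. In particular both masses are positive, and with $\lambda=(\rho(a)/\rho(b))^{1/2}$,
$$a=\theta-\sigma/\lambda,\qquad b=\theta+\sigma\lambda .$$
The equations $q(a)=q(b)=0$ now become
$$w=\sigma e^{(\lambda^2-b^2)/2},\qquad b^2-a^2=\lambda^2-\lambda^{-2}. \tag{4}$$
Hence $\lambda\ge1$. Substituting (4) in $\lambda^2=e^{(b^2-a^2)/2}\,\omega(a)/\omega(b)$, we find
$$\omega(a)=\omega(b)\,\omega(1/\lambda). \tag{5}$$
We exclude three cases in turn.

*Case 1, $\lambda=1$:* Here $a=-b$, $\theta=0$, $\sigma=b$ and $w=2\kappa b\phi(b)$. Since $w<1$, we have $b\neq1$. If $b>1$, then $S=\{|y|\ge b\}$ and
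$$\nu(S)=2\kappa Q(b)\le2\kappa\phi(b)/b<w .$$
If $b<1$, then $S=[-b,b]$ and
$$\nu(S)=2\kappa Q(1/b)\le2\kappa b\phi(1/b)<w .$$
Both conclusions contradict $G(q)>0$.

*Case 2, $\lambda>1$ and $b<1$:* By (3) and (5), $|a|\ge b/\lambda$. Then $b^2-a^2\le b^2(1-\lambda^{-2})<\lambda^2-\lambda^{-2}$, contrary to (4).

*Case 3, $\lambda>1$ and $b\ge1$:* By (5), $|a|=1/\lambda$. Then (4) gives $b=\lambda$ and $w=\sigma=(b-a)/(\lambda+1/\lambda)$. As $w<1$, we must have $a=1/\lambda$. Writing $\lambda=e^t$, we obtain $w=\sigma=\tanh t$ and $S=[e^{-t},e^t]$. Since $e^{2s}\ge1+2s+2s^2$ for $s\ge 0$, and $\cosh s\le e^{s^2/2}$,
$$\nu(S)=2\kappa\int_1^{e^t}\phi=\int_0^te^{\,s+(1-e^{2s})/2}\,ds\le\int_0^te^{-s^2}ds\le\int_0^t\frac{ds}{\cosh^2s}=w .$$
This again contradicts $G(q)>0$. ∎

Now let $q_1,\ldots,q_N$ and $W$ be as in (2), and put
$$H=\sum_je^{q_j}+\kappa\mathbf 1_W .$$
For $u\in\mathbb R^k$ and a positive semidefinite matrix $V$, let $E_{u,V}$ denote expectation under the possibly singular distribution $N(u,V)$.

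**Lemma 2:** Let $\varepsilon,\tau>0$, let $K$ be the set of pairs $(u,V)$ such that $E_{u,V}q_j\le-\varepsilon$ for all $j$, and let
$$f(u,V)=E_{u,V}H+\tau(|u|^2+2\operatorname{tr}V).$$
If $f$ is finite somewhere on $K$, then it attains a minimum on $K$. At a minimizing pair, the rank of $V$ is at most the number of active indices, that is, indices $j$ with $E_{u,V}q_j=-\varepsilon$.

**Proof:** If $A_j$ is the matrix of the second degree part of $q_j$, then
$$E_{u,V}q_j=q_j(u)+\operatorname{tr}(A_jV), \tag{6}$$
so $K$ is closed. The function $H$ is nonnegative, and it is lower semicontinuous because $W$ is open. Write $E_{u,V}H=EH(u+V^{1/2}Z)$ with $Z$ standard normal. Fatou's lemma then shows that $f$ is lower semicontinuous. Its sublevel sets are bounded, so a minimizing pair $(u,V)$ exists.

Suppose that the rank of $V$ exceeds the number of active indices. Choose $v\ne0$ in the range of $V$ and orthogonal to $\nabla q_j(u)$ for every active $j$, and put
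$$u_t=u+tv,\qquad V_t=V-t^2vv^T .$$
For small $|t|$, $V_t$ is positive semidefinite and has the same range as $V$. By (6),
$$E_{u_t,V_t}q_j=E_{u,V}q_j+t\,v^T\nabla q_j(u),$$
so $(u_t,V_t)\in K$ for small $|t|$.

Let $d_t$ be the density of $N(u_t,V_t)$ on the fixed affine space $u+\operatorname{range}V$. Its characteristic function at $\xi$ is that of $d_0$ multiplied by
$$\exp\{it\,v^T\xi+\tfrac12t^2(v^T\xi)^2\}.$$
The second derivative of this factor vanishes at $t=0$, and hence so does $\partial^2d_t/\partial t^2$.

Each function $e^{q_j}d_0$ is integrable on the affine space, so its exponent has a negative definite second degree part. Thus, for small $|t|$, $Hd_t$ and its first two derivatives in $t$ are dominated by a fixed Gaussian function. We may therefore differentiate under the integral sign, and obtain
$$\frac{d^2}{dt^2}f(u_t,V_t)\Big|_{t=0}=\tau(2|v|^2-4|v|^2)<0 .$$
This is impossible at a minimum. ∎

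We turn to (2). After an affine change of variables, $Y$ is $N(0,I)$, and we may assume $E_{0,I}H<\infty$. Take $\varepsilon$ so small that $(0,I)\in K$, and let $(u,V)$ be a minimizing pair. We claim that
$$E_{u,V}H\ge e^{-\varepsilon}(1+M). \tag{7}$$
By Lemma 2, one of the following holds.

*Case 1, $V=0$:* Then $u\in W$, and $E_{u,V}H\ge\kappa>1+M$.

*Case 2, at least two indices are active:* By Jensen's inequality, $E_{u,V}H\ge2e^{-\varepsilon}$.

*Case 3, $V=vv^T\neq0$ and exactly one index, say $j=1$, is active:* The quadratics $z\mapsto q_j(u+zv)$ satisfy the hypothesis of Lemma 1. The sets on which they are nonnegative, together with $\{z\mid u+zv\in W\}$, cover $\mathbb R$. Apply the first inequality of Lemma 1 for $j=1$, the second for $j\ge2$, and the bound $\rho\le\kappa\phi$ to the remaining set. This gives
$$2M=\nu(\mathbb R)\le M+\sum_{j\ge2}E_{u,V}e^{q_j}+\kappa E_{u,V}\mathbf 1_W .$$
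Since $E_{u,V}e^{q_1}\ge e^{-\varepsilon}$, it follows that $E_{u,V}H\ge e^{-\varepsilon}+M$.

This proves (7), and so
$$E_{0,I}H+2k\tau=f(0,I)\ge f(u,V)\ge e^{-\varepsilon}(1+M).$$
Letting $\tau$ and $\varepsilon$ tend to zero, we obtain (2) with $\ge$ in place of $>$.

It remains to exclude equality. Suppose $E_{0,I}H=1+M$. The function $U(u,t)=E_{u,tI}H$ is finite for all $u$ and all $t$ near $1$, and it satisfies $U_t=\frac12\Delta U$. The conditions $E_{u,tI}q_j<0$ persist near $(0,1)$, so by what has been proved $U$ has a local minimum there. By the strong maximum principle for the heat equation [5, §2.3.3], $U(\cdot,1)$ is constant near $0$. Being real analytic, it is constant on $\mathbb R^k$. Completeness of the family $N(u,I)$ then gives $H=1+M$ almost everywhere.

Since $\kappa>1+M$, it follows that $W$ is empty and $\sum_je^{q_j}\equiv1+M$. The $q_j$ cannot all be constant, for they would then be negative and $W$ would be $\mathbb R^k$. Take a line on which one of them is not constant. On this line each $q_j$ is bounded above, so it is either constant or tends to $-\infty$. Hence $\sum_je^{q_j}$ is not constant on the line, a contradiction. This establishes (2) and Theorem 1.

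## 3. The Case of a Small A Priori Probability

We first show that the bound cannot be improved when $1/(2+M)\le\alpha_1\le1/2$. We then show that below this range even an optimal feature selection matrix can mask $\pi_1$.

Let $\phi_k$ be the standard normal density on $\mathbb R^k$, and call $w=\int e^q\phi_k$ the *weight* of the quadratic $q$. If $w$ is finite, then $e^q\phi_k/w$ is a normal density. We use three kinds of quadratics, each depending only on the first coordinate.

(A) For $0<\ell<1$, $q=t(\ell^2-y_1^2)$ is nonnegative on $|y_1|\le\ell$. We take $t>0$ so small that its weight $e^{t\ell^2}(1+2t)^{-1/2}$ is less than $1$.

(B) $q=\frac12\{1-(y_1-c)^2/h^2\}$ is nonnegative on $|y_1-c|\le h$. As $h\to0$ its weight is, uniformly for bounded $c$,
$$\sqrt e\,h(1+h^2)^{-1/2}e^{-c^2/(2+2h^2)}=2h\kappa\phi(c)(1+o(1)).$$

(C) $q=(y_1^2-L^2)/4$ is nonnegative on $|y_1|\ge L$ and has weight $\sqrt2\,e^{-L^2/4}$.

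Divide the set $\ell\le|y_1|\le L$ into short intervals, and take one quadratic of type (B) for each. As the mesh tends to zero, the individual weights tend to zero and their sum tends to $2\kappa(Q(\ell)-Q(L))$.

**Theorem 2:** Let $k\ge1$, $1/(2+M)\le\alpha_1\le1/2$ and $\varepsilon>0$. There are finitely many normal populations in $\mathbb R^k$, with this value of $\alpha_1$ and with $\alpha_j<\alpha_1$ for $j>1$, such that
$$P_1(I)<\frac1\kappa\Big(2+M-\frac1{\alpha_1}\Big)+\varepsilon .$$

**Proof:** Put $s=1/\alpha_1-1$, so that $1\le s\le1+M$, and let $0<\ell<1$. Since $2\kappa Q(\ell)>M$, there is a finite $L\ge\ell$ with $2\kappa(Q(\ell)-Q(L))=s-1$. Take (A), together with the quadratics (B) for a sufficiently fine division. Each weight is less than $1$, and the total is less than $s$. Adjoin further quadratics of weight less than $1$ to bring the total to $s$.

Let $\pi_1$ have density $\phi_k$. Let the other populations have densities $e^{q_j}\phi_k/w_j$ and a priori probabilities $\alpha_1w_j$. Then $R_1(I)\subset\{|y_1|>L\}$, so
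$$P_1(I)\le2Q(L)=\frac{2\kappa Q(\ell)+1-s}\kappa .$$
The right side tends to $(2+M-1/\alpha_1)/\kappa$ as $\ell\to1$. ∎

The next lemma realizes a configuration in $\mathbb R^k$ as the outcome of optimal feature selection.

**Lemma 3:** Let $1\le k<n$ and $r\in\{1,2\}$. Let $q_{r+1},\ldots,q_m$ be quadratics on $\mathbb R^k$ with finite weights $w_j$, whose associated normal densities have distinct means. Suppose that

(i) $\max_jq_j(y)\ge\eta(1+|y|^2)$ for some $\eta>0$ and all $y$;

(ii) the set $D=\{y\mid q_m(y)>q_j(y)\text{ for }r<j<m\}$ is nonempty and bounded.

Put $w_1=w_r=1$. Then there are $m$ normal populations in $\mathbb R^n$, with distinct means and with $\alpha_j$ proportional to $w_j$, which have the following properties. The identity matrix does not mask $\pi_1$. Every $k\times n$ minimizer of $g$ masks $\pi_1$ and, if $r=2$, merges it with $\pi_2$.

**Proof:** Write $x=(y,z)\in\mathbb R^k\times\mathbb R^{n-k}$. For $j>r$ give $\pi_j$ the density $e^{q_j(y)}\phi_n(x)/w_j$. Let $\pi_1$ be $N(\varepsilon e_n,I)$ and, if $r=2$, let $\pi_2$ be $N(-\varepsilon e_n,I)$, where $e_n$ is the last coordinate vector. For $\varepsilon>0$ the means are distinct, and $te_n\in R_1(I)$ for large $t$.

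Denote the probability of error by $g_\varepsilon$, and let $B_0=[I_k\ \ 0]$. Since $g_\varepsilon(B)$ depends only on the row space of $B$, we regard it as a continuous function on the compact space of $k$ dimensional subspaces.

First let $\varepsilon=0$. By (i), the Bayes rule in $\mathbb R^n$ selects the index $j>r$ with the largest $q_j(y)$, and it is unique up to null sets. This rule depends only on $B_0x$, so $B_0$ minimizes $g_0$. If $B$ is another minimizer, then the Bayes rule based on $Bx$ agrees with it almost everywhere. Hence $D\times\mathbb R^{n-k}$ is invariant, up to null sets, under translations by $\ker B$. Since $D$ is bounded and has positive measure, this forces $\ker B\subset\ker B_0$. So the row space of $B_0$ is the unique minimizer of $g_0$.

Next let $B=[I_k\ \ C]$. For $i\le r<j$, the coefficients of the quadratic
$$\log\frac{\alpha_jp_j(y,B)}{\alpha_ip_i(y,B)}$$
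tend to those of $q_j$ as $(C,\varepsilon)\to(0,0)$. By (i), there is therefore an open neighborhood $\mathcal U$ of the row space of $B_0$ on which, for all sufficiently small $\varepsilon$,
$$\max_{j>r}\alpha_jp_j(y,B)>\max_{i\le r}\alpha_ip_i(y,B)\qquad\text{for all }y .$$
On $\mathcal U$, then, $\pi_1$ is masked and $g_\varepsilon=g_0$.

Off $\mathcal U$, $g_0-g_0(B_0)$ has a positive lower bound. Also $g_\varepsilon\to g_0$ uniformly, because the densities on $\mathbb R^n$ converge in $L^1$. So for small $\varepsilon>0$ the row space of $B_0$ is the unique minimizer of $g_\varepsilon$. If $r=2$, it clearly merges $\pi_1$ and $\pi_2$. ∎

**Theorem 3:** Let $1\le k<n$, $r\in\{1,2\}$ and $0<\alpha<1/(r+1+M)$. There are finitely many normal populations in $\mathbb R^n$, with distinct means and with $\alpha_1=\alpha_r=\alpha>\alpha_j$ for $j>r$, such that the identity matrix does not mask $\pi_1$ but every $k\times n$ minimizer of $g$ does. If $r=2$, every minimizer also merges $\pi_1$ and $\pi_2$.

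**Proof:** Put $s=1/\alpha-r>1+M$. Choose $\ell<1$ and $L>2$ with
$$1+2\kappa Q(\ell)+\sqrt2\,e^{-L^2/4}<s .$$
Take (A), (C), and the quadratics (B) for a sufficiently fine division. Their maximum is nonnegative everywhere, each weight is less than $1$, and the total is less than $s$.

Add $2\eta(1+|y|^2)$ to each quadratic, and perturb the linear terms to make the means distinct. If $\eta$ and then the perturbations are small enough, the inequalities on the weights persist and (i) holds.

Finally, adjoin quadratics with new means and weights less than $1$ to bring the total to $s$. Let the last of them, $q_m$, correspond to the covariance matrix $\sigma^2I$. For small $\sigma$ the set $D$ contains the corresponding mean. It is also bounded, because $q_m-q_{r+1}$ has a negative definite second degree part. Now apply Lemma 3. ∎

Theorem 1 and the case $r=1$ of Theorem 3 show that masking of the most probable population is possible exactly when $\alpha_1<1/(2+M)$, for every $k$.

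## 4. The Case of Merged Populations

Some restriction is needed in the conjecture of [9], even for three equally likely populations in the plane. Take
$$N(0,I),\qquad N\big(0,\operatorname{diag}(1,\tfrac{11}{10})\big),\qquad N(e_1,I),$$
and let $B=(\cos\theta,\sin\theta)$. For $t\ge0$, the $L^1$ distance between the densities of $N(0,1)$ and $N(0,1+t)$ is at most $t$. Hence
$$3(1-g(B))\le\int\max(p_1,p_3)+\int|p_2-p_1|\le2-2Q\big(\tfrac12|\cos\theta|\big)+\tfrac1{10}\sin^2\theta ,$$
with equality when $\sin\theta=0$. On the other hand,
$$2Q\big(\tfrac12|\cos\theta|\big)-2Q\big(\tfrac12\big)\ge\phi\big(\tfrac12\big)(1-|\cos\theta|)\ge\tfrac16\sin^2\theta .$$
So the minimizers of $g$ are the nonzero multiples of $(1,0)$, and they merge the first two populations.

We therefore assume that the means are distinct. The following lemma is a variant of the results of Peters [10] on local minima. We include a proof for completeness.

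**Lemma 4:** If a local minimizer $B_0$ of $g$ merges $\pi_1$ and $\pi_2$, and $\mu_1\ne\mu_2$, then $B_0$ masks $\pi_1$.

**Proof:** Let $A_1,\ldots,A_m$ be any Bayes partition of $\mathbb R^k$ for $B_0$. The smooth function
$$B\mapsto\sum_j\alpha_j\int_{A_j}p_j(y,B)\,dy$$
is at most $1-g(B)$, with equality at $B_0$. It therefore has a local maximum at $B_0$. Fix a $k\times n$ matrix $C$, and let $\delta p_j$ be the derivative of $p_j(y,B_0+sC)$ at $s=0$. Then
$$\sum_j\alpha_j\int_{A_j}\delta p_j\,dy=0. \tag{8}$$

Suppose that the open set $R_1(B_0)$ is not empty, and choose the partition so that $R_1(B_0)\subset A_1$. Transferring any Borel set $T\subset R_1(B_0)$ from $A_1$ to $A_2$ gives another Bayes partition. Since $\alpha_1=\alpha_2$, subtracting the two instances of (8) yields $\int_T(\delta p_1-\delta p_2)\,dy=0$. Thus $\delta p_1=\delta p_2$ on $R_1(B_0)$, and by analyticity everywhere. Multiplying by $y$ and integrating, we get $C\mu_1=C\mu_2$. As $C$ is arbitrary, $\mu_1=\mu_2$, a contradiction. ∎

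**Theorem 4:** Let $1\le k<n$, and consider normal populations with distinct means.

(a) If $\alpha_1=\max_j\alpha_j\ge1/(3+M)$, then no local minimizer of $g$ merges $\pi_1$ with another population. With $m$ unrestricted, there are counterexamples for every smaller value of $\alpha_1$.

(b) If the populations are equally likely and $m\le4$, then no local minimizer of $g$ merges two of them.

(c) For every $m\ge5$ there are $m$ equally likely populations such that every minimizer of $g$ merges two of them.

**Proof:** (a) If a local minimizer merges $\pi_1$ with another population, then it masks $\pi_1$ by Lemma 4. Theorem 1, with $r\ge2$, gives $1/\alpha_1>3+M$. The second assertion is Theorem 3 with $r=2$.

(b) Suppose that a local minimizer $B_0$ merges $\pi_1$ and $\pi_2$. There are then at most two quadratics (1), and each has negative expectation. By Lemma 4, it suffices to find a point at which all of them are negative. This is clear unless there are exactly two, say $q_3$ and $q_4$.

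Homogenize these to quadratic forms $\tilde q_3,\tilde q_4$ on $\mathbb R^{k+1}$, so that $\tilde q_j(y,1)=q_j(y)$. By the theorem of Dines [2], the joint range of two real quadratic forms is a convex subset of the plane. Its closure therefore contains the point $(Eq_3(Y),Eq_4(Y))$, and so both forms are negative at some $(y,y_0)$. By continuity we may take $y_0\neq0$. Then $y/y_0$ is the required point.

(c) Consider the three quadratics
$$q=\tfrac18-\tfrac12y_1^2+\eta(1+|y|^2),\qquad q_\pm=\pm\tfrac12y_1-\tfrac14+2\eta(1+|y|^2).$$
For $\eta>0$ they satisfy condition (i) of Lemma 3, as one sees by treating $|y_1|\le\frac12$ and $\pm y_1\ge\frac12$ separately. As $\eta\to0$, the weight of $q$ tends to $e^{1/8}/\sqrt2<1$ and those of $q_\pm$ tend to $e^{-1/8}<1$. For small $\eta$ we may thus add positive constants to make all three weights equal to $1$, and (i) is preserved.

After this normalization, $q(0)\to\log\sqrt2$ and $q_\pm(0)\to-\frac18$ as $\eta\to0$. Fix $\eta$ so small that $q(0)>q_\pm(0)$. The three means are distinct, and $\{q>q_+\}$ is bounded. Adjoin $m-5$ quadratics of weight $1$, corresponding to the covariance matrix $I$ and to distinct means so remote that $q$ is still the largest at $0$. Condition (ii) then holds with $q_m=q$, and Lemma 3 applies with $r=2$. ∎

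## 5. Concluding Remarks

The masking theorem can be stated without reference to classification. Suppose that finitely many positive multiples of normal densities, each of integral less than $1$, have a pointwise maximum which is everywhere at least $\phi_k$. Then their integrals add up to more than $1+M$, and for no $k$ can this constant be increased. In the nearly extremal coverings, one function of integral less than $1$ covers almost all of the slab $|y_1|\le1$. Many narrow functions cover the rest, at a cost of about $\kappa$ per unit of probability.

We do not claim that the bound of Theorem 1 is best possible for $\alpha_1>1/2$ or for a fixed number of populations. In our examples $m$ grows without bound as $\alpha_1$ approaches the threshold. The weights of type (B) have relative error $O(h^2)$, which suggests the following rate.

**Conjecture:** Let $a_m$ be the supremum of the values of $\alpha_1=\max_j\alpha_j$ for which $\pi_1$ can be masked among $m$ normal populations. Then $m^2\{1/(2+M)-a_m\}$ has a finite positive limit as $m\to\infty$.
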